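\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\lo}{\varphi_{\rm lo}}
\newcommand{\hi}{\varphi_{\rm hi}}
\newcommand{\net}{\varepsilon_{\rm net}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\trans}{^{\mathsf T}}

\begin{document}
\title{Decentralized Transient Stability Conditions for Grid-Connected dVOC Converters With Unequal Rotation Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known passivity test for the transient stability of dispatchable virtual oscillator control (dVOC) requires all converters to share one rotation angle. We remove this requirement for grid-connected systems with a static network and no current saturation. If the angles lie in an interval of width at most $\arccos(1/7)\approx81.8^\circ$, and the voltage-independent form of the test holds at both ends of the interval, then there is a unique equilibrium and it is \textit{globally asymptotically stable}, for any number of converters. This width is \textit{sharp} over passive networks. For widths up to $90^\circ$, we find the exact additional margin that guarantees local stability and the convergence of all trajectories within given voltage bounds.
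\end{abstract}

\begin{IEEEkeywords}
Complex droop control, dVOC, multipliers, passivity, rotation angle, transient stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onverters} in a renewable power plant may come from several vendors and be tuned for different feeders. Stability conditions that can be checked unit by unit are therefore valuable. He and D\"orfler \cite{he2023passivity} obtained such a condition for the large-signal model of dispatchable virtual oscillator control (dVOC): the passivity index of each node plus that of the network must be positive. Gains and setpoints may differ between units, but the \textit{rotation angle} $\varphi$ of the current feedback may not, because the proof rotates the whole network by $\varphi$. This angle is meant to match the network impedance angle, which varies across a plant. Must the converters agree on it?

A common angle is also used in the islanded results of \cite{colombino2019,gross2019} and in the dVOC model of the recent survey \cite{huang2026}, while \cite{he2023quant} treats a single converter. Phase and multiplier conditions such as \cite{niehues2026,gorbunov2026} admit very diverse devices, but they concern \textit{linearized} models. One can apply the argument of \cite{he2023passivity} with a separate rotation at each node. However, for any mismatch, the resulting network index can tend to $-\infty$ as the ties between converters become stronger. In Section~\ref{sec:validation} we show that other nondegenerate smooth storage functions at the nodes do not repair this. We are not aware of a decentralized global stability condition for unequal angles that is uniform in the tie strength.

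We prove such a condition by rotating \textit{frequency components} instead of nodes: supersynchronous components by the smallest angle, and subsynchronous components by the largest. The voltage-independent test of \cite{he2023passivity}, evaluated at these two angles, then ensures global asymptotic stability for angle spreads up to $\arccos(1/7)$, and its voltage-dependent refinement does so up to $20^\circ$. For every spread between $\arccos(1/7)$ and $90^\circ$, we construct three converters that pass the test and are unstable, and we determine the missing margin. As in \cite{he2023passivity}, the model has a static network and a stiff grid voltage, and it has no current saturation.

\section{System Model With Unequal Rotation Angles}

We consider a balanced system in the reference frame of the grid. Voltages and currents are complex, and an overline denotes conjugation.

\textit{1) Grid-Forming Dynamics:} Converter $k\in\{1,\dots,N\}$ has voltage $v_k$ and output current $i_k$, and it obeys
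\begin{equation}
\label{eq:dvoc}
\dot v_k=j\omega_\Delta v_k+\eta_ke^{j\varphi_k}(\varsigma_kv_k-i_k)+\eta_k(\alpha_k-a_k|v_k|^2)v_k .
\end{equation}
Here $\eta_k,\alpha_k>0$ are gains and $\omega_\Delta$ is the nominal frequency minus the grid frequency. The setpoints enter through $\varsigma_k\coloneqq(p_k^\star-jq_k^\star)/v_k^{\star2}$ and $a_k\coloneqq\alpha_k/v_k^{\star2}$. The only change from \cite{he2023passivity} is that
\begin{equation*}
\varphi_k\in[\lo,\hi]\subseteq[0,\pi/2]
\end{equation*}
depends on $k$. We call $\Theta\coloneqq\hi-\lo$ the \textit{spread}, and we set $\Theta^\star\coloneqq\arccos(1/7)$.

\textit{2) Network Representation:} The Kron-reduced network is
\begin{equation}
\label{eq:network}
\vect i=\vect Y\vect v-\vect yv_{\rm g},\qquad \vect Y=\vect Y\trans,
\end{equation}
with a constant grid voltage $v_{\rm g}$. The $R/X$ ratios need not be uniform.

\textit{3) Feedback Connection:} The function $W\coloneqq\sum_k|v_k|^2/(2\eta_k)$ satisfies $\dot W\le-\sum_ka_k|v_k|^4+C(1+|\vect v|^2)$, where $C$ denotes a constant that may change between occurrences. All large ellipsoids $\{W\le c\}$ are thus forward invariant. Hence trajectories are bounded in forward time, and an equilibrium $\vect v_{\rm s}$ exists by Brouwer's theorem.

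Let $\vect x\coloneqq\vect v-\vect v_{\rm s}$, $f(z)\coloneqq|z|^2z$, and $\kappa_k\coloneqq\varsigma_k+e^{-j\varphi_k}(\alpha_k+j\omega_\Delta/\eta_k)$. By \eqref{eq:dvoc}, the incremental current flowing \textit{into} converter $k$ is
\begin{align}
\mathcal N_k(x_k)&\coloneqq e^{-j\varphi_k}(\dot x_k/\eta_k+a_kg_k)-\kappa_kx_k,\label{eq:node}\\
g_k&\coloneqq f(v_{{\rm s},k}+x_k)-f(v_{{\rm s},k}).\notag
\end{align}
The closed loop is $\mathcal F(\vect x)\coloneqq\mathcal N(\vect x)+\vect Y\vect x=0$. We also write $\vect M\coloneqq\vect Y-\operatorname{diag}(\kappa_k)$.

\section{Passivity and Stability Results}

Let $\hat x$ be the unitary Fourier transform of $x$, and let $\|\cdot\|_p$ be the $L^p(\mathbb R)$ norm. Set $\theta_\omega\coloneqq\lo$ for $\omega>0$ and $\theta_\omega\coloneqq\hi$ for $\omega<0$. For $\beta\in\{0,1\}$, define
\begin{align*}
\langle x,w\rangle_\beta&\coloneqq\int_{\mathbb R}|\omega|^\beta\,\Re\{e^{j\theta_\omega}\hat x\herm\hat w\}\,d\omega,\\
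[x]_\beta^2&\coloneqq\int_{\mathbb R}|\omega|^\beta|\hat x|^2d\omega .
\end{align*}
We call a map $x\mapsto w$ \textit{$\beta$-passive with index} $d(\theta)$ if
\begin{equation}
\label{eq:passive}
\langle x,w\rangle_\beta\ge\int_{\mathbb R}|\omega|^\beta d(\theta_\omega)|\hat x|^2d\omega
\end{equation}
for all smooth, compactly supported $x$. For $\beta=\Theta=0$, this is the time integral of the passivity inequality in \cite{he2023passivity}.

Inequality \eqref{eq:passive} is an integral quadratic constraint \cite{megretski1997}. Splitting the spectrum by sign underlies the phase of nonlinear systems in \cite{chen2020}. The weight $|\omega|$ is a limit of Zames--Falb multipliers \cite{zames1968}, and its treatment by harmonic extension is standard in analysis, see, e.g., \cite{caffarelli2007}. We combine these tools to find how much the two halves of the spectrum can be rotated against each other.

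\subsection{Passivity Index of Grid-Forming Dynamics}

Define the node index
\begin{equation}
\label{eq:delta}
\begin{aligned}
\delta_k(\theta)\coloneqq{}&-\Re\{e^{j\theta}\kappa_k\}=-\Re\{e^{j\theta}\varsigma_k\}\\
&-\alpha_k\cos(\theta-\varphi_k)+\tfrac{\omega_\Delta}{\eta_k}\sin(\theta-\varphi_k).
\end{aligned}
\end{equation}
Define the \textit{spread penalty} $\gamma$ as the least number $\gamma\ge0$ with
\begin{equation}
\label{eq:gamma}
(2\cos\Theta+\gamma)(2+\gamma)\ge\cos^2(\Theta/2).
\end{equation}
Since $\cos^2(\Theta/2)=(1+\cos\Theta)/2$, we have $\gamma=0$ exactly when $\Theta\le\Theta^\star$. Otherwise,
\begin{equation*}
\gamma=\sqrt{(1-\cos\Theta)^2+\cos^2(\Theta/2)}-1-\cos\Theta,
\end{equation*}
which increases to $\sqrt{3/2}-1<0.225$ at $\Theta=\pi/2$.

\begin{proposition}
\label{prop:one}
If $\Theta\le\Theta^\star$, then $\mathcal N_k$ is $1$-passive with index $\delta_k(\theta)$. For any $\Theta\le\pi/2$ and $U_k>0$, it is $1$-passive with index $\delta_k(\theta)-\gamma a_kU_k^2$ on signals with $\sup_t|v_{{\rm s},k}+x_k(t)|\le U_k$.
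\end{proposition}

\begin{proof}
We drop the subscript $k$ from $x$, $g$, $v_{\rm s}$, and $U$. In $\langle x,\mathcal N_k(x)\rangle_\beta$, the term $-\kappa_kx$ gives exactly the index $\delta_k$. The derivative term gives
\begin{equation}
\label{eq:derivative}
\frac1{\eta_k}\int|\omega|^\beta\,\omega\sin(\varphi_k-\theta_\omega)\,|\hat x|^2d\omega\ge0
\end{equation}
by the choice of $\theta_\omega$. Both claims therefore follow from
\begin{equation}
\label{eq:cubic}
\langle x,e^{-j\varphi_k}g\rangle_1\ge-\gamma U^2[x]_1^2 .
\end{equation}

\textit{Step 1 (a pointwise inequality).} Let $\mu\coloneqq\varphi_k-\lo$ and $\nu\coloneqq\hi-\varphi_k$, so that $\mu,\nu\ge0$ and $\mu+\nu=\Theta$. For all $V,P,Q\in\mathbb C$,
\begin{multline}
\label{eq:pointwise}
\Re\bigl\{e^{-j\mu}\bar P(2|V|^2P+V^2\bar Q)+e^{j\nu}\bar Q(2|V|^2Q+V^2\bar P)\bigr\}\\
\ge-\gamma|V|^2(|P|^2+|Q|^2).
\end{multline}
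Indeed, $|e^{-j\mu}+e^{j\nu}|=2\cos(\Theta/2)$, so the left side minus the right side is at least $|V|^2$ times
\begin{equation*}
(2\cos\mu+\gamma)|P|^2+(2\cos\nu+\gamma)|Q|^2-2\cos\tfrac\Theta2\,|P||Q|.
\end{equation*}
We have $\cos\mu\cos\nu\ge\cos\Theta$ and, by concavity, $\cos\mu+\cos\nu\ge1+\cos\Theta$. The product of the first two coefficients is thus at least the left side of \eqref{eq:gamma}, and the form is nonnegative.

\textit{Step 2 (harmonic extension).} For $\xi>0$, define $X(t,\xi)$ by $\hat X=e^{-|\omega|\xi}\hat x$. Set $V\coloneqq v_{\rm s}+X$ and $G\coloneqq f(V)-f(v_{\rm s})$. Since $V$ is a Poisson average of $v_{\rm s}+x$, we have $|V|\le U$. Hence $|G|\le C|X|$ and $|\nabla G|\le C|\nabla X|$.

Let $\partial\coloneqq\frac12(\partial_t-j\partial_\xi)$, $\bar\partial\coloneqq\frac12(\partial_t+j\partial_\xi)$, $P\coloneqq\partial X$, and $Q\coloneqq\bar\partial X$. Then $\hat P$ and $\hat Q$ are the restrictions of $j\omega\hat X$ to $\omega>0$ and $\omega<0$, respectively. Integration over the half-plane gives
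\begin{equation}
\label{eq:energy}
2\iint(|P|^2+|Q|^2)\,dt\,d\xi=[x]_1^2 .
\end{equation}
In particular, $\nabla G$ is square integrable. For $\omega>0$,
\begin{equation*}
2\,\overline{\hat P}\;\widehat{\partial G}=\omega\,\overline{\hat x}\,e^{-\omega\xi}(\omega-\partial_\xi)\hat G=-|\omega|\,\overline{\hat x}\;\partial_\xi\bigl(e^{-|\omega|\xi}\hat G\bigr).
\end{equation*}
For $\omega<0$, the last expression equals $2\,\overline{\hat Q}\;\widehat{\bar\partial G}$. We integrate over $\omega$ and $\xi$. The boundary term at $\xi=\infty$ vanishes because $\|G(\cdot,\xi)\|_2\le C\|x\|_2$. As $G(\cdot,0)=g$, Plancherel's theorem yields
\begin{equation*}
\langle x,e^{-j\varphi_k}g\rangle_1=2\iint\Re\{e^{-j\mu}\bar P\,\partial G+e^{j\nu}\bar Q\,\bar\partial G\}\,dt\,d\xi .
\end{equation*}
By the chain rule, $\partial G=2|V|^2P+V^2\bar Q$ and $\bar\partial G=2|V|^2Q+V^2\bar P$. Now \eqref{eq:pointwise} and \eqref{eq:energy} give \eqref{eq:cubic}.
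\end{proof}

The value $\delta_k(\varphi_k)$ is the voltage-independent index used in the case study of \cite{he2023passivity}. The full index there has an additional term $\frac12a_k|v_{{\rm s},k}|^2$. This term can be kept for moderate spreads.

\begin{proposition}
\label{prop:zero}
If $\Theta\le20^\circ$, then $\mathcal N_k$ is $0$-passive with index
\begin{equation*}
\delta_k^{\rm s}(\theta)\coloneqq\delta_k(\theta)+\tfrac12a_k|v_{{\rm s},k}|^2\cos(\theta-\varphi_k).
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{eq:derivative}, it suffices to show that $J\coloneqq\langle x,e^{-j\varphi_k}(g-\frac12|v_{\rm s}|^2x)\rangle_0\ge0$. By scaling, and by continuity at $v_{\rm s}=0$, we may take $v_{\rm s}=1$. The number $e^{-j\varphi_k}$ is a nonnegative combination of $e^{-j\lo}$ and $e^{-j\hi}$, and conjugating $x$ exchanges these two cases. So we may take $\varphi_k=\hi$. Let $x_+$ be the positive-frequency part of $x$, and let $g_0\coloneqq g-\frac34x$. Then
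\begin{equation*}
J\ge\int\Re\{\bar xg_0\}-|e^{-j\Theta}-1|\int|x_+||g_0|+\tfrac14\cos\Theta\,\|x\|_2^2 .
\end{equation*}
With $\zeta\coloneqq|x|^2+x+\frac12\bar x$, expansion shows that
\begin{equation*}
g_0=(1+x)\zeta+\tfrac12\bar\zeta,\qquad\Re\{\bar xg_0\}=|\zeta|^2 .
\end{equation*}
Since $|x+\frac34|^2=\Re\zeta+\frac9{16}$, we have
\begin{equation*}
|g_0|^2\le|\zeta|^2\bigl(|x+\tfrac34|+\tfrac34\bigr)^2\le|\zeta|^2\bigl(2|\zeta|+\tfrac94\bigr).
\end{equation*}
Put $Z\coloneqq\|\zeta\|_2$ and $A\coloneqq\|x\|_2$. The Hollenbeck--Verbitsky theorem \cite{hollenbeck2000} states that $\|x_+\|_p\le\|x\|_p/\sin(\pi/p)$ for complex $x\in L^p(\mathbb R)$ and $1<p<\infty$. It gives $\|x_+\|_4^2\le2\|x\|_4^2\le2Z+3A$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\int|x_+||g_0|\le Z\sqrt{2Z(2Z+3A)+\tfrac94A^2}=Z\bigl(2Z+\tfrac32A\bigr).
\end{equation*}
As $|e^{-j\Theta}-1|\le0.35$ and $\frac14\cos\Theta\ge0.234$, we obtain $J\ge0.3Z^2-0.525ZA+0.234A^2\ge0$.
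\end{proof}

\subsection{Passivity Index of the Network}

\begin{proposition}
\label{prop:network}
For $\beta\in\{0,1\}$, the map $\vect x\mapsto\vect Y\vect x$ is $\beta$-passive with index
\begin{equation*}
\net(\theta)\coloneqq\lambda_{\min}\bigl(\Re\{e^{j\theta}\vect Y\}\bigr).
\end{equation*}
\end{proposition}

\begin{proof}
Since $\vect Y$ is symmetric, the Hermitian part of $e^{j\theta}\vect Y$ is $\Re\{e^{j\theta}\vect Y\}$. Hence $\Re\{e^{j\theta_\omega}\hat{\vect x}\herm\vect Y\hat{\vect x}\}\ge\net(\theta_\omega)|\hat{\vect x}|^2$ at every frequency.
\end{proof}

\begin{remark}
This is the network index of \cite[Proposition 2]{he2023passivity}, interpreted there as a generalized short-circuit ratio. Adding an $RL$ tie between two converters cannot decrease it.
\end{remark}

\subsection{Decentralized Stability Conditions}

Each condition below is required for all $k\in\{1,\dots,N\}$ and for the two angles $\theta\in\{\lo,\hi\}$.

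\begin{theorem}
\label{thm:global}
The system \eqref{eq:dvoc}, \eqref{eq:network} has exactly one equilibrium, which is globally asymptotically stable, in each of the following cases:
\begin{enumerate}
\item[(i)] $\Theta\le\arccos(1/7)$ and
\begin{equation}
\label{eq:test}
\delta_k(\theta)+\net(\theta)>0;
\end{equation}
\item[(ii)] $\Theta\le20^\circ$ and $\delta_k^{\rm s}(\theta)+\net(\theta)>0$ at some equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that $\vect x=0$ is the only solution that is bounded on all of $\mathbb R$, and then deduce stability.

\textit{Step 1 (condition \eqref{eq:test} makes the equilibrium unique for any $\Theta\le\pi/2$).} By \eqref{eq:test}, $\Re\{e^{j\theta}\vect M\}$ is positive definite at both end angles. It is therefore positive definite at their midpoint $\theta_{\rm m}$. Let $\vect v_{\rm s}+\vect x$ be an equilibrium. With $z\coloneqq v_{{\rm s},k}+rx_k$, we have $g_k=\int_0^1(2|z|^2x_k+z^2\bar x_k)\,dr$. Since $2\cos(\theta_{\rm m}-\varphi_k)>1$, it follows that $\Re\{e^{j(\theta_{\rm m}-\varphi_k)}\bar x_kg_k\}\ge0$. Thus
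\begin{equation*}
0=\Re\{e^{j\theta_{\rm m}}\vect x\herm\mathcal F(\vect x)\}\ge\vect x\herm\Re\{e^{j\theta_{\rm m}}\vect M\}\vect x,
\end{equation*}
and $\vect x=0$.

\textit{Step 2 (truncation).} Take $\beta=1$ in case (i) and $\beta=0$ in case (ii). By Propositions~\ref{prop:one}--\ref{prop:network}, there is $m>0$ such that $\langle\vect z,\mathcal F(\vect z)\rangle_\beta\ge m[\vect z]_\beta^2$ for all smooth, compactly supported $\vect z$. Hence $m[\vect z]_\beta\le[\mathcal F(\vect z)]_\beta$.

Let $\vect x$ be a solution bounded on $\mathbb R$. The differential equation gives $|\dot{\vect x}|+|\ddot{\vect x}|\le C|\vect x|$. Choose smooth cutoffs $0\le\chi_T\le1$ that equal $1$ for $|t|\le T$ and $0$ for $|t|\ge T+1$, with derivative bounds independent of $T$. The residual $\vect r_T\coloneqq\mathcal F(\chi_T\vect x)$ is supported in $T\le|t|\le T+1$. It satisfies $|\vect r_T|+|\dot{\vect r}_T|\le CD_T$, where $D_T$ is the maximum of $|\vect x|$ on that set. Since $[\vect r_T]_\beta\le\|\vect r_T\|_2+\|\dot{\vect r}_T\|_2$,
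\begin{equation}
\label{eq:truncation}
[\chi_T\vect x]_\beta\le CD_T,
\end{equation}
with $C$ independent of $T$.

\textit{Step 3 (bounded solutions vanish).} The right side of \eqref{eq:truncation} is bounded. If $\beta=0$, then $\vect x$ is square integrable and uniformly continuous, so $D_T\to0$. If $\beta=1$, we use the consequence of Plancherel's theorem that
\begin{equation*}
2\pi[\vect z]_1^2=\iint_{\mathbb R^2}\frac{|\vect z(t)-\vect z(t')|^2}{(t-t')^2}\,dt\,dt' .
\end{equation*}
By Fatou's lemma, this double integral is finite for $\vect z=\vect x$. Let $|t_n|\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of the shifts $\vect x(\cdot+t_n)$ converges locally uniformly to a solution. The double integral of that solution over any bounded square is zero, because it is bounded by tails of a convergent integral. The limit is therefore constant, and it is zero by Step~1. Again $D_T\to0$.

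In both cases, \eqref{eq:truncation} now gives $[\chi_T\vect x]_\beta\to0$. By Fatou's lemma $\vect x$ is constant, and hence zero.

\textit{Step 4 (stability).} The limit set of each trajectory consists of solutions bounded on $\mathbb R$, so it equals $\{\vect v_{\rm s}\}$. Suppose that $\vect v_{\rm s}$ is not Lyapunov stable. Then there are solutions with $\vect x_n(0)\to0$ and times $t_n>0$ with $|\vect x_n(t_n)|=c>0$. Continuous dependence forces $t_n\to\infty$. These solutions stay in one invariant ellipsoid, so a subsequence of $\vect x_n(\cdot+t_n)$ converges to a nonzero solution bounded on $\mathbb R$. This contradicts Step~3.
\end{proof}

\begin{remark}
For $\Theta=0$, case (ii) is the condition of \cite[Theorem 1]{he2023passivity}. We do not claim that $20^\circ$ is optimal. Condition \eqref{eq:test} does not involve $v_{\rm g}$, and it holds whenever
\begin{equation*}
\min\{\net(\lo),\net(\hi)\}>\alpha_k+|\varsigma_k|+|\omega_\Delta|/\eta_k .
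\end{equation*}
An operator can thus publish an interval of width at most $\Theta^\star$ and one grid strength. Each unit that meets this inequality may choose any angle in the interval.
\end{remark}

For larger spreads, the penalty $\gamma$ enters the test.

\begin{theorem}
\label{thm:regional}
Let $\Theta\le\pi/2$ and $U_k>0$, and suppose that
\begin{equation}
\label{eq:penalized}
\delta_k(\theta)+\net(\theta)>\gamma a_kU_k^2 .
\end{equation}
Then the equilibrium is unique. If $|v_{{\rm s},k}|\le U_k$ for all $k$, it is locally exponentially stable, and it attracts every trajectory with $\limsup_{t\to\infty}|v_k(t)|\le U_k$ for all $k$.
\end{theorem}

\begin{proof}
Step~1 above gives uniqueness. The limit set of such a trajectory consists of solutions with $|v_k(t)|\le U_k$ on $\mathbb R$. By convexity, $|v_{{\rm s},k}+\chi_Tx_k|\le U_k$. Steps~2 and~3 then apply with $\beta=1$ and prove convergence.

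Suppose that the real Jacobian has an eigenvalue $s$ with $\Re s\ge0$. We may assume $\Im s\ge0$. In the coordinates $(\vect x,\bar{\vect x})$, an eigenvector $(\vect P,\bar{\vect Q})\ne0$ satisfies, with $V_k\coloneqq v_{{\rm s},k}$,
\begin{align*}
\tfrac s{\eta_k}P_k+a_k(2|V_k|^2P_k+V_k^2\bar Q_k)+e^{j\varphi_k}(\vect M\vect P)_k&=0,\\
\tfrac{\bar s}{\eta_k}Q_k+a_k(2|V_k|^2Q_k+V_k^2\bar P_k)+e^{j\varphi_k}(\vect M\vect Q)_k&=0.
\end{align*}
Multiply these by $e^{j(\lo-\varphi_k)}\bar P_k$ and $e^{j(\hi-\varphi_k)}\bar Q_k$, respectively, sum over both equations and all $k$, and take real parts. The terms containing $s$ are nonnegative. The remaining terms have a positive sum by \eqref{eq:pointwise} and \eqref{eq:penalized}, a contradiction.
\end{proof}

\subsection{Sharpness of the Conditions}

Neither $\Theta^\star$ in Theorem~\ref{thm:global} nor $\gamma$ in Theorem~\ref{thm:regional} can be improved, even for local stability at nominal voltage.

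\begin{theorem}
\label{thm:sharp}
Let $\Theta^\star<\Theta\le\pi/2$ and $0\le\ell<\gamma$. There is a system of three converters on a passive network, with $[\lo,\hi]=[0,\Theta]$, such that $\delta_k(\theta)+\net(\theta)>\ell a_k$ and the only equilibrium, $\vect v_{\rm s}=(1,1,1)\trans$, is unstable.
\end{theorem}

\begin{proof}
\textit{Step 1 (the system).} Take $\omega_\Delta=0$, $v_{\rm g}=v_k^\star=1$, and $(\varphi_1,\varphi_2,\varphi_3)=(\Theta,0,\Theta)$. Let $u\coloneqq1-j\tan(\Theta/2)$, so that $\Re\{e^{j\theta}u\}=1$ for $\theta\in\{0,\Theta\}$. Let $y_0\coloneqq e^{-j\Theta}+\ell u$ and $\tau,b_2,b_3>0$.
\begin{itemize}
\item Converter 1 has $\alpha_1=1$, $\varsigma_1=0$, and a line of admittance $y_0$ to the grid.
\item Converters 2 and 3 have $\alpha_k=\tau/2$, a local load of admittance $y_0$, and $\varsigma_k=y_0$. They are tied to converter 1 by the admittances $-jb_2$ and $jb_3e^{-j\Theta}$, respectively.
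\item Each converter has a further line $\tau u$ to the grid.
\end{itemize}
All these admittances have nonnegative real part, and $(1,1,1)\trans$ is an equilibrium. At both end angles, the ties add positive semidefinite Laplacians to $\Re\{e^{j\theta}\vect Y\}$. Hence $\net(\theta)=\cos(\theta-\Theta)+\ell+\tau$. The margin $\delta_k+\net$ equals $\ell+\tau$ for $k=1$, and it is at least $\tau/2=a_k>\ell a_k$ for $k=2,3$. In particular, \eqref{eq:test} holds, so the equilibrium is unique.

\textit{Step 2 (linearization).} The Jacobian depends continuously on $\tau$, so it suffices to find an exponentially growing mode at $\tau=0$. There, $\dot x_2=j\eta_2b_2(x_2-x_1)$ and $\dot x_3=-j\eta_3b_3(x_3-x_1)$. Eliminating $x_2$ and $x_3$ gives $K(\frac d{dt})x_1+\bar x_1=0$, where
\begin{equation*}
K(s)\coloneqq k_0+\frac s{\eta_1}-\frac{jb_2e^{j\Theta}s}{s-j\eta_2b_2}+\frac{jb_3s}{s+j\eta_3b_3}
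\end{equation*}
and $k_0\coloneqq2+\ell e^{j\Theta}u$. Any nonreal root of
\begin{equation}
\label{eq:char}
K(s)\overline{K(\bar s)}=1
\end{equation}
with $\Re s>0$ gives the growing mode $x_1=e^{st}-\overline{K(s)}e^{\bar st}$.

\textit{Step 3 (tuning).} Since $\ell<\gamma$, inequality \eqref{eq:gamma} fails with $\ell$ in place of $\gamma$. So there is $\rho>0$ with
\begin{align*}
\rho\cos(\Theta/2)&>2\cos\Theta+\ell=\Re\{e^{-j\Theta}k_0\},\\
\rho^{-1}\cos(\Theta/2)&>2+\ell=\Re k_0 .
\end{align*}
The numbers $h_2\coloneqq\rho e^{-j\Theta/2}-e^{-j\Theta}k_0$ and $h_3\coloneqq\rho^{-1}e^{-j\Theta/2}-\bar k_0$ then have positive real parts. Write $h_k=r_k/(1-jd_k)$ with $r_k>0$ and $d_k\in\mathbb R$. For small $\sigma>0$, choose $\eta_1=1/\sigma$, $b_k=\sigma r_k$, and $\eta_k=(1+\sigma d_k)/b_k$ for $k=2,3$.

Put $s=j+\sigma z$. As $\sigma\to0$, the left side of \eqref{eq:char} converges uniformly near $z=1$ to
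\begin{equation*}
\Bigl(k_0+\frac{e^{j\Theta}r_2}{z-jd_2}\Bigr)\Bigl(\bar k_0+\frac{r_3}{z-jd_3}\Bigr).
\end{equation*}
This rational function equals $\rho e^{j\Theta/2}\rho^{-1}e^{-j\Theta/2}=1$ at $z=1$. It is not constant, since it tends to $|k_0|^2\ge4$ at infinity. By Hurwitz's theorem, \eqref{eq:char} has a root with $z$ near $1$ for small $\sigma$. This root is nonreal and has $\Re s>0$.
\end{proof}

\begin{remark}
Converters 2 and 3 resonate above and below the grid frequency, and the voltage regulator of converter 1 couples the two resonances. The angle mismatch is the cause of the instability: resetting $\varphi_2$ to $\Theta$ makes the same system globally asymptotically stable by Theorem~\ref{thm:global}. The construction uses widely different gains. Its second tie is slightly capacitive unless $\Theta=\pi/2$, where the network is purely $RL$. For $RL$ networks alone, the test is thus valid up to $\Theta^\star$ and invalid at $90^\circ$; we have not located the threshold for this smaller class.
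\end{remark}

\section{Validation}
\label{sec:validation}

We compare the conditions analytically on two converters with equal gains $\eta$ and $\alpha$, zero power setpoints, $v_k^\star=v_{\rm g}=1$, and $\omega_\Delta=0$. Each has a line of admittance $be^{-j\phi}$ to the grid, and a tie $we^{-j\phi}$ joins them. The angles are $\varphi_{1,2}=\phi\pm\Theta/2$, and the equilibrium is $(1,1)\trans$.

At both end angles, $\net=b\cos(\Theta/2)$ and $\delta_k\ge-\alpha$. Take $b=3$~pu, $\alpha=2$~pu, $\phi=60^\circ$, and controller angles $90^\circ$ and $30^\circ$. Then $\net\approx2.60>2$, so Theorem~\ref{thm:global} gives global asymptotic stability for every $\eta>0$ and every $w\ge0$.

If each current is instead rotated by its own angle, the network index is the least eigenvalue of the Hermitian part of $\operatorname{diag}(e^{j\varphi_k})\vect Y$, namely
\begin{equation*}
b\cos(\Theta/2)-w\bigl(1-\cos(\Theta/2)\bigr).
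\end{equation*}
The node index of \cite{he2023passivity} equals $-1$ in this example, so that test fails for $w\ge12$~pu. A failure at strong ties cannot be avoided by choosing other node storage functions.

\begin{proposition}
Fix $b,\alpha,\eta$, and $\Theta>0$ in this system. For all sufficiently large $w$, no $C^2$ function $V_1(v_1)+V_2(v_2)$ with a nondegenerate minimum at the equilibrium is nonincreasing along all nearby trajectories.
\end{proposition}

\begin{proof}
Suppose that such functions exist for a sequence $w\to\infty$. Normalize their real $2\times2$ Hessians to have total trace one, and pass to positive semidefinite limits $H_1,H_2$. Let $R_{1,2}$ be the rotations by $\pm\Theta/2$. Dividing the quadratic part of $\dot V_1+\dot V_2\le0$ by $\eta w$ and taking the limit gives
\begin{equation*}
(R_1\trans H_1x_1-R_2\trans H_2x_2)\trans(x_1-x_2)\ge0,\quad\forall x_1,x_2\in\mathbb R^2 .
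\end{equation*}
For fixed $x_1-x_2$, the left side is affine in $x_2$, so $R_1\trans H_1=R_2\trans H_2$. Then $H_1^2=H_2^2$, and thus $H_1=H_2$. Since $R_1-R_2$ is invertible, both vanish, which contradicts the normalization.
\end{proof}

\section{Conclusion}

In the static-network model, grid-connected dVOC converters need not share a rotation angle. Two evaluations of the passivity test ensure global asymptotic stability for spreads up to $\arccos(1/7)$, and this limit is exact over passive networks. For spreads up to $90^\circ$, an additional margin below $0.225\,\alpha_kU_k^2/v_k^{\star2}$ ensures local stability and convergence within the voltage bounds $U_k$. Line dynamics and current saturation remain to be included.

\end{document}
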